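\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tper}{T^{\mathrm{per}}}
\newcommand{\Tcom}{T^{\mathrm{com}}}

\title{Limits of personalized tuning for ADMM with heterogeneous local Newton work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study DRUID-VL, the decentralized ADMM of Yu and Freris in which agent $i$ takes $E_i$ Newton steps per round and has its own proximal weight, while one agent holds the regularizer. Its known rate is set by the least accurate agent. We ask what the best constant hyperparameters achieve in the worst case over smooth strongly convex losses, convex regularizers and initial points, with full participation, exact gradients and unit Newton steps. Let $\kappa$ be the condition number, and let $\Lambda$ be the product of the number $n$ of agents, the largest degree and the largest effective resistance. On every connected graph, an explicit tuning has time constant $O(\kappa\Pi+\Lambda)$, where $\Pi=\frac1n\sum_i\Lambda^{1/(2E_i)}$ is an average over the agents. Our main result is a matching lower bound. On vertex-transitive graphs with $\kappa\ge\max\{\Lambda,32\}$, for every load profile and on average over the holder of the regularizer, the best tuning has time constant of order $\kappa\Pi$. In the same setting, personalized weights beat the best common weight by a factor $O(\Lambda^{1/4})$, and we construct networks that attain this factor.
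\end{abstract}

\section{INTRODUCTION}

Devices in a network rarely have equal computing power, so it is natural to let each decide how much work to do between two messages. We ask what uneven work costs, and how much of the cost can be recovered by tuning each device separately.

The problem of interest is to
\begin{equation}\label{eq:problem}
\underset{x\in\mathbb R^d}{\text{minimize}}\quad \sum_{i=1}^n f_i(x)+r(x),
\end{equation}
where agent $i$ holds an $m$-strongly convex, $M$-smooth loss $f_i$, and one agent $q$ also holds a convex regularizer $r$. We write $\kappa=M/m$.

With exact local solves, decentralized ADMM converges linearly \cite{shi}, and its rate has been studied closely \cite{iutzeler,franca,ma}. DQM \cite{dqm} and the Newton variant of DRUID \cite{druid} replace each solve by one Newton step; see \cite{geni} for a general framework. The global guarantee for DQM needs a penalty of order $M^2/m$ \cite[Theorem 1]{dqm}.

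Yu and Freris \cite{source} proposed DRUID-VL, in which agent $i$ takes $E_i$ Newton steps and uses a personalized proximal weight $\epsilon_i$. Their rate is a minimum over the agents. A single agent with $E_i=1$ makes the time constant that they guarantee over the whole function class at least of order $\kappa^2$ (\textit{Remark} \ref{rem:compare}). Their rule for $\epsilon_i$ optimizes one term of this upper bound, which leaves open how much personalization changes the true rate.

Node-specific penalties also appear in \cite{acadmm}, with a sublinear guarantee. Bounds that avoid the worst delay or update period are known for other methods \cite{even,zhang}, but they do not concern unequal accuracy of the local solves. The lower bounds of \cite{scaman} cover broad classes of algorithms and do not distinguish load profiles. We know of no earlier lower bound over all tunings of ADMM with unequal local work.

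\noindent\textbf{Contributions:} We consider full participation, exact gradients, unit Newton steps and constant hyperparameters, and we require convergence from every initial point. The graph enters through the parameter $\Lambda$ of \eqref{eq:Lambda}, which for a regular graph is the largest commute time of the random walk. Put $\Pi=\frac1n\sum_i\Lambda^{1/(2E_i)}$.
\begin{enumerate}
\item We give a tuning with time constant $O(\kappa\Pi+\Lambda)$ for every connected graph, load profile and holder $q$ (\textit{Theorem} \ref{thm:upper}).
\item For $\kappa\ge\max\{\Lambda,32\}$, we prove a lower bound for every connected graph, load profile, holder and tuning (\textit{Theorem} \ref{thm:lower}). On vertex-transitive graphs, and on average over $q$, the two bounds agree up to an absolute constant (\textit{Corollary} \ref{cor:tight}).
\item In the setting where the bounds agree, personalization gains at most a factor of order $\Lambda^{1/4}$ over the best common weight. An explicit family of networks attains this factor (\textit{Theorem} \ref{thm:gain}).
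\end{enumerate}

The upper bound combines three known potentials: the primal-dual distance \cite{shi,druid}, the norm of successive differences \cite{heyuan}, and a Lagrangian, which is paired with such differences in \cite{proxpda}. The lower bound treats the local solver as an uncertain feedback element, in the spirit of \cite{lessard}. It uses planar rotating orbits, as \cite{goujaud} does for the heavy-ball method, and diagonal complex perturbations, as in robust control \cite{packard}. The main difficulty is that arbitrary weights $\epsilon_i$ destroy the symmetry of the graph and can localize its modes of oscillation. We therefore derive a stability condition for every mode and sum these conditions with a resolvent weight.

\section{PRELIMINARIES}

\subsection{Problem Formulation}
The $n\ge2$ agents form a simple connected undirected graph with Laplacian $L$ and degrees $D_i\in[D_{\min},D_{\max}]$. Let $\mathbf e_i$ be the $i$-th unit vector. An $n\times n$ matrix acts blockwise on $(\mathbb R^d)^n$, and $\|v\|_X^2=\ip{v}{Xv}$.

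The effective resistance $\omega_{ij}=(\mathbf e_i-\mathbf e_j)^\top L^{+}(\mathbf e_i-\mathbf e_j)$ is a metric \cite{klein}. Define
\begin{equation}\label{eq:Lambda}
\omega=\max_{i,j}\omega_{ij},\qquad \bar\omega=\frac1{n^2}\sum_{i,j}\omega_{ij},\qquad
\Lambda=n\omega D_{\max},\qquad \Lambda_-=n\omega D_{\min}.
\end{equation}
For a regular graph, $\Lambda$ is the largest commute time \cite{chandra}. Since $1/D_i\le\omega_{ij}\le n$ for $i\ne j$, we have $n\le\Lambda\le n^3$. The position of agent $i$ relative to the holder $q$ enters through
\begin{equation}\label{eq:w}
w_{iq}=\frac1{2n\omega}\sum_j(\omega_{iq}+\omega_{jq}-\omega_{ij})\in[0,1],
\qquad\text{which satisfies}\qquad \frac1n\sum_q w_{iq}=\frac{\bar\omega}{2\omega}.
\end{equation}
The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

\subsection{ADMM Formulation}
A \emph{tuning} is a vector $\Theta=(\mu_z,\mu_\theta,\epsilon_1,\dots,\epsilon_n)$ of positive numbers. Put
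\[
\beta=\mu_z/2,\qquad \rho_i=\mu_zD_i+\delta_{iq}\mu_\theta+\epsilon_i,\qquad \bar\rho=\frac1n\sum_i\rho_i,
\]
where $\delta_{iq}$ is the Kronecker symbol. The initial state $(x^0,\phi^0,\theta^0,\lambda^0)$ is arbitrary, subject to $\sum_i\phi_i^0=0$. In round $t$, the sub-problem of agent $i$ is to minimize
\[
\Phi_i^t(y)=f_i(y)+\ip{s_i^t}{y}+\frac{\rho_i}2\|y-x_i^t\|^2,\qquad
s_i^t=\phi_i^t+\beta(Lx^t)_i+\delta_{iq}\big(\lambda^t+\mu_\theta(x_q^t-\theta^t)\big).
\]
Starting at $y=x_i^t$, the agent obtains $x_i^{t+1}$ by $E_i\ge1$ repetitions of
\begin{equation}\label{eq:newton}
y\leftarrow y-\big(\nabla^2f_i(y)+\rho_iI\big)^{-1}\nabla\Phi_i^t(y).
\end{equation}
After one broadcast per agent, the round ends with
\begin{equation}\label{eq:dual}
\phi^{t+1}=\phi^t+\beta Lx^{t+1},\qquad
\theta^{t+1}=\prox_{r/\mu_\theta}\!\big(x_q^{t+1}+\lambda^t/\mu_\theta\big),\qquad
\lambda^{t+1}=\lambda^t+\mu_\theta(x_q^{t+1}-\theta^{t+1}).
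\end{equation}

\begin{remark}
This is DRUID-VL as described and analyzed in \cite{source}, with the factor $1/n$ of that paper absorbed into $r$. The local solver is Newton's method on the ADMM sub-problem, as \cite[Lemma 2]{source} requires. The inner update displayed in \cite{source} instead freezes the gradients of the two penalty terms at $x^t$. The two forms agree when $E_i=1$. Our results concern \eqref{eq:newton}.
\end{remark}

The first lemma merges the two dual variables and relates the resulting matrix to resistances. Define
\[
R=\diag(\rho_i),\quad A=\beta L+\mu_\theta\mathbf e_q\mathbf e_q^\top,\quad a=\lambda_{\min}(A),\quad
b=n\Big(\frac1{\mu_\theta}+\frac\omega\beta\Big),\quad
\psi^t=\phi^t+\mathbf e_q\otimes\lambda^t,\quad z^t=\one\otimes\theta^t.
\]

\begin{lemma}\label{lem:basic}
(i) $s^t=\psi^t+A(x^t-z^t)$ and $\psi^{t+1}=\psi^t+A(x^{t+1}-z^{t+1})$.

(ii) $0\prec A\preceq R-\diag(\epsilon_i)$, $(A^{-1})_{ii}\le b/n$, and $(A^{-1}\one)_i\ge b\,w_{iq}$. In particular, $ab\ge1$.

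(iii) $\|v_i\|^2\le2\|v_j\|^2+2\omega\|v\|_L^2$ for all $v\in(\mathbb R^d)^n$ and all $i,j$.
\end{lemma}

\section{ALGORITHM}
We keep the updates \eqref{eq:newton}--\eqref{eq:dual} and change only the tuning. With
\begin{equation}\label{eq:Pi}
\Pi=\frac1n\sum_{i=1}^n\Lambda^{1/(2E_i)},
\end{equation}
the personalized rule is
\begin{equation}\label{eq:per}
\epsilon_i=300M\big(\Lambda^{1/(2E_i)}+\Pi\big),\qquad \mu_\theta=\mu_zD_{\max}=150M\Pi.
\end{equation}
An agent needs its own load and the four shared numbers $M,D_{\max},\Lambda,\Pi$. It needs neither $m$ nor the contraction factor of its solver. For comparison, we also use a rule with a common weight:
\begin{equation}\label{eq:com}
\epsilon_i=\epsilon=300M\Pi\Lambda^{1/4},\qquad \mu_\theta=\mu_zD_{\max}=\epsilon/2.
\end{equation}
We have not optimized the numerical constants.

\section{CONVERGENCE ANALYSIS}
All proofs are in the appendix. The first two assumptions are in force throughout. The third is used only where it is named.

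\begin{assumption}\label{as:class}
Each $f_i$ has a Lipschitz continuous Hessian with $mI\preceq\nabla^2f_i\preceq MI$, where $0<m\le M$. The function $r:\mathbb R^d\to\mathbb R$ is convex. The dimension $d$ is arbitrary.
\end{assumption}
\begin{assumption}\label{as:sync}
Every agent is active in every round, and gradients are exact.
\end{assumption}
\begin{assumption}\label{as:kappa}
$\kappa\ge\max\{\Lambda,32\}$.
\end{assumption}

Fix the graph, the loads, $m$ and $M$, and let $x^\star$ solve \eqref{eq:problem}. The \emph{time constant} $T(\Theta,q)$ is the infimum of all $T>0$ such that
\[
\|x^t-\one\otimes x^\star\|=O(e^{-t/T})
\]
for every instance of \textit{Assumption} \ref{as:class} and every initial state. The implied constant may depend on the run. If no such $T$ exists, then $T(\Theta,q)=\infty$. Since \cite{source} chooses the holder arbitrarily, we average over it:
\[
\Tper=\frac1n\sum_q\ \inf_{\Theta}T(\Theta,q),\qquad
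\Tcom=\frac1n\sum_q\ \inf_{\Theta:\ \epsilon_1=\dots=\epsilon_n}T(\Theta,q).
\]
The tuning may thus depend on the graph, on all loads, on $m$ and $M$, and on $q$.

We begin with a sufficient condition, in which the local errors appear only through their average.

\begin{lemma}\label{lem:suff}
Suppose that $\epsilon_i\ge\max\{2M,\ \mu_zD_i+\mu_\theta\}$ for all $i$, and that
\begin{equation}\label{eq:suff}
\frac bn\sum_i\rho_i\Big(\frac M{\rho_i}\Big)^{2E_i}\le\frac1{5000}.
\end{equation}
Then $T(\Theta,q)\le2100\max\{\bar\rho/m,\ b\bar\rho\}$. This remains true if each Hessian in \eqref{eq:newton} is replaced by an arbitrary symmetric matrix with spectrum in $[m,M]$.
\end{lemma}

\begin{theorem}\label{thm:upper}
For every connected graph, all loads and every $q$, the rule \eqref{eq:per} gives
\[
T(\Theta,q)\le C(\kappa\Pi+\Lambda),
\]
and the rule \eqref{eq:com} gives $T(\Theta,q)\le C(\kappa\Pi\Lambda^{1/4}+\Lambda)$. Both bounds allow the inexact Hessians of \textit{Lemma} \ref{lem:suff}.
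\end{theorem}

We turn to the lower bound. Identify $\mathbb R^2$ with $\mathbb C$. On a suitable loss, a Newton step multiplies the error in the sub-problem by a prescribed complex number. For $h\in(m,M)$, let $\mathbb D_i(h)$ be the open disk whose diameter is the real interval
\[
\Big(\frac{m-h}{m+\rho_i},\ \frac{M-h}{M+\rho_i}\Big).
\]
Call $g\in\mathbb C$ \emph{attainable for $(i,h)$} if $g=(h+\rho_i)\tau/(1-\tau)$, where $\tau\ne1$ is a product of $E_i$ points of $\mathbb D_i(h)$. The next lemma converts convergence into statements about matrices.

\begin{lemma}\label{lem:real}
Let $T(\Theta,q)<T<\infty$.

(i) If $g_i$ is attainable for $(i,h_i)$ for each $i$, then
\[
Z(p)=R+\diag(g_i)+p\diag(h_i)+(p^2-1)A
\]
is nonsingular whenever $\re p>1/2$.

(ii) For $h\in\{m,M\}$, the matrices $R+phI+(p^2-1)A$ and $R+phI+(p^2-1)\beta L$ are nonsingular whenever $|p|>T$.
\end{lemma}

Part (i) prevents the weights from being small. To quantify this, put
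\[
\gamma_i=\frac{\rho_i}2\Big(\frac M{9\rho_i}\Big)^{E_i},\qquad \Gamma=\diag(\gamma_i).
\]
A \emph{mode} is a pair $(\nu,u)$ with $u\in\mathbb R^n\setminus\{0\}$ and $(R+\Gamma)u=\nu Au$. By \textit{Lemma} \ref{lem:basic}(ii), $\nu>1$.

\begin{lemma}\label{lem:stab}
Under \textit{Assumption} \ref{as:kappa}, if $T(\Theta,q)<\infty$, then $\rho_i\ge M/6$ and $\gamma_i\le\rho_i/3$ for all $i$, and every mode satisfies
\begin{equation}\label{eq:mode}
u^\top\Gamma u\le\sqrt\nu\,\big(2m\|u\|^2+u^\top Au\big).
\end{equation}
\end{lemma}

Part (ii) prevents the weights from being large and the penalties from being small.

\begin{lemma}\label{lem:speed}
Under \textit{Assumption} \ref{as:kappa}, if $T(\Theta,q)<T<\infty$, then $1/a\le4T/M$ and $\bar\rho\le64mT$.
\end{lemma}

The modes depend on the tuning. A weighted sum of \eqref{eq:mode} eliminates them.

\begin{lemma}\label{lem:sum}
Under \textit{Assumption} \ref{as:kappa}, if $T(\Theta,q)<T<\infty$, then
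\[
\frac1n\sum_i\gamma_iw_{iq}^2\le\frac{224\,mT}{\sqrt{\Lambda_-}}.
\]
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:lower}
Under \textit{Assumption} \ref{as:kappa}, for every connected graph, all loads, every $q$ and every tuning,
\begin{equation}\label{eq:lower}
T(\Theta,q)\ge\frac{\kappa}{4608}\cdot\frac1n\sum_{i=1}^n\max\Big\{1,\ w_{iq}^2\sqrt{\Lambda_-}\Big\}^{1/E_i}.
\end{equation}
Consequently,
\begin{equation}\label{eq:twosided}
c\,\Big(\frac{\bar\omega}\omega\Big)^2\sqrt{\frac{D_{\min}}{D_{\max}}}\ \kappa\Pi\ \le\ \Tper\ \le\ C\kappa\Pi .
\end{equation}
\end{theorem}

\begin{remark}
The hard instances have $d=2$ and a quadratic (possibly zero) regularizer. The Lipschitz constant of their Hessians can be made as small as desired, at the price of a distant initial point. If all data samples of an agent are identical, every mini-batch gives exact derivatives. Hence \eqref{eq:lower} also applies to mini-batch versions of \eqref{eq:newton}, with any batch sizes.
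\end{remark}

\begin{corollary}\label{cor:tight}
Under \textit{Assumption} \ref{as:kappa}, on every vertex-transitive graph and for all loads,
\[
\Tper\asymp\kappa\cdot\frac1n\sum_{i=1}^n\Lambda^{1/(2E_i)}.
\]
Moreover, $\inf_\Theta T(\Theta,q)\ge c(n/\Lambda)^2\kappa\Pi$ for each $q$. Thus no averaging over $q$ is needed when $\Lambda=O(n)$.
\end{corollary}

\begin{remark}\label{rem:compare}
Suppose that some agent has $E_i=1$. In \cite[Lemma 2]{source}, its squared error contracts by a factor $c_i$. The construction in the proof of \textit{Lemma} \ref{lem:real}, with $h\downarrow m$, shows that a factor valid on the whole class is at least $(M-m)^2/(M+\rho_i)^2$. The quantity $\tau_i(1)$ of \cite{source} is then at least $(M-m)^2$. Theorem 1 of \cite{source} requires $\epsilon_i>\tau_i(1)/(2m)$, and its rate parameter is at most $2m/\epsilon_i$. It therefore certifies no time constant below $(\kappa-1)^2/4$, whatever the other agents do. \textit{Theorem} \ref{thm:upper} is linear in $\kappa$ for every load profile.
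\end{remark}

The last result measures the benefit of personalization.

\begin{theorem}\label{thm:gain}
Consider vertex-transitive graphs under \textit{Assumption} \ref{as:kappa}.

(i) For every such graph and all loads, $\Tcom\le C\Lambda^{1/4}\,\Tper$.

(ii) There are graphs and loads with $\Lambda\to\infty$ for which $\Tcom\ge c\Lambda^{1/4}\,\Tper$.

(iii) Every such graph has loads for which $\Tcom\ge c\Lambda^{1/8}\,\Tper$.
\end{theorem}

\section{EXAMPLES}
We evaluate the results on vertex-transitive graphs under \textit{Assumption} \ref{as:kappa}.

\emph{Two classes of devices.} Let a fraction $\alpha$ of the agents take $E$ steps, and let the others take at least $\log_2\Lambda$ steps. Then
\[
\Tper\asymp\kappa\big(1+\alpha\Lambda^{1/(2E)}\big).
\]
The slow agents cost only a constant factor if and only if there are $O(n\Lambda^{-1/(2E)})$ of them. On a ring, $\Lambda\asymp n^2$ and this threshold is $n^{1-1/E}$. On the complete graph, $\Lambda=2(n-1)$ and the threshold is $n^{1-1/(2E)}$. So a complete network absorbs about $\sqrt n$ single-step agents, or $n^{3/4}$ two-step agents. If all its agents take one step, then $\Tper\asymp\kappa\sqrt n$ despite full connectivity, because a stiff regularizer anchors the whole network through one agent.

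\emph{A fixed total load.} The map $E\mapsto\Lambda^{1/(2E)}$ is convex, so spreading the loads around a fixed mean increases $\Pi$. This agrees with the experiments of \cite{source}, where more variable loads required more communication.

\emph{The largest gain from personalization.} For $k\ge9$, let $\mathcal G_k$ have as vertices the ordered pairs $(j,l)$ of distinct elements of $\{1,\dots,k\}$. Join $(j,l)$ to $(l,j)$ and to every other $(j,l')$. This graph consists of $k$ cliques with one edge between any two, and $\Lambda\asymp k^2$. Give one step to the agents of the cliques $j=1,2$, and $\lceil\log_2\Lambda\rceil$ steps to all others. The two slow cliques can oscillate against each other. A common weight must suppress this by slowing every agent, whereas \eqref{eq:per} places large weights on those two cliques only. The proof of \textit{Theorem} \ref{thm:gain} shows that $\Tper\asymp\kappa$ and $\Tcom\asymp\kappa\sqrt k$.

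\section{CONCLUSION}
For synchronous DRUID-VL on vertex-transitive networks with $\kappa\ge\max\{\Lambda,32\}$, we determined the best worst-case time constant over all constant tunings, up to absolute constants and on average over the holder (\textit{Corollary} \ref{cor:tight}). It is an average of per-agent costs. In this setting, the largest gain from personalization has order $\Lambda^{1/4}$ (\textit{Theorem} \ref{thm:gain}). The lower bounds concern this method and its global convergence. They do not cover line searches, adaptive hyperparameters or the range $\kappa<\max\{\Lambda,32\}$, and the upper bounds do not cover partial participation.

\section*{APPENDIX}

\begin{proof}[Proof of \textbf{Lemma} \ref{lem:basic}]
Since $L\one=0$, we have $A(x-z)=\beta Lx+\mu_\theta\mathbf e_q\otimes(x_q-\theta)$. This gives (i).

Connectivity gives $A\succ0$, and $L\preceq2\diag(D_i)$ gives $A\preceq R-\diag(\epsilon_i)$. Let
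\[
G_{ij}=(\mathbf e_i-\mathbf e_q)^\top L^+(\mathbf e_j-\mathbf e_q)=\tfrac12(\omega_{iq}+\omega_{jq}-\omega_{ij}).
\]
Then $LG\mathbf e_j=\mathbf e_j-\mathbf e_q$ and $G_{qj}=0$, so $A^{-1}=\one\one^\top/\mu_\theta+G/\beta$. Hence $(A^{-1})_{ii}\le b/n$ and $(A^{-1}\one)_i=n/\mu_\theta+n\omega w_{iq}/\beta\ge bw_{iq}$. Also $1/a\le\tr A^{-1}\le b$.

The Cauchy--Schwarz inequality gives $\|v_i-v_j\|^2\le\omega_{ij}\|v\|_L^2$, which implies (iii).
\end{proof}

\begin{proof}[Proof of \textbf{Lemma} \ref{lem:suff}]
Put $B=R-A$, $\chi=b\bar\rho$ and $T_0=\max\{\bar\rho/m,\chi\}$. \textit{Lemma} \ref{lem:basic}(ii) gives $\tr(A^{-1}R)\le\chi$. Together with the hypothesis on $\epsilon_i$, it yields
\[
R\succeq2MI,\qquad A\preceq R/2\preceq B\preceq R\preceq\chi A,\qquad \chi\ge1,\qquad n\bar\rho\,\omega\le\chi\beta .
\]
Let $\Delta$ be the backward difference in $t$. For $t\ge1$, define
\[
v^t=\Delta x^t,\qquad u^t=x^t-z^t,\qquad \xi^t=x^t-z^{t-1},\qquad
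e_i^t=\nabla\Phi_i^{t-1}(x_i^t),\qquad \eta_t=\|e^t\|_{R^{-1}}^2 .
\]

\emph{Step 1: the local residual.} Consider a step $y\to y^+$ that uses a matrix $H$ for $\nabla^2f_i(y)$. Let $\bar H$ be the mean Hessian of $f_i$ on the segment $[y,y^+]$. Then
\[
\nabla\Phi_i^{t-1}(y^+)=(H-\bar H)(H+\rho_iI)^{-1}\nabla\Phi_i^{t-1}(y).
\]
So each step multiplies the gradient norm by at most $M/\rho_i\le1/2$. It follows that $\|e_i^t\|\le(M/\rho_i)^{E_i}\big(\|e_i^t\|+(M+\rho_i)\|v_i^t\|\big)$, and hence
\begin{equation}\label{eq:res}
\|e_i^t\|\le3\rho_i(M/\rho_i)^{E_i}\|v_i^t\|.
\end{equation}

\emph{Step 2: normalization.} Let $F(x)=\sum_if_i(x_i)$. Let $\tilde r(\one\otimes\theta)=r(\theta)$, with $\tilde r=\infty$ off the consensus subspace. For $t\ge1$ we have $\sum_i\psi_i^t=\lambda^t\in\partial r(\theta^t)$, so $\psi^t\in\partial\tilde r(z^t)$. By \textit{Lemma} \ref{lem:basic}(i), $\Delta\psi^t=Au^t$ and
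\begin{equation}\label{eq:main}
e^t=\nabla F(x^t)+\psi^t+Bv^t+A\Delta z^t=\nabla F(x^t)+\psi^{t-1}+Bv^t+A\xi^t.
\end{equation}
Translate the solution to the origin. Move the linear part of $F$ at the origin into $\tilde r$, shift $\psi^t$ accordingly, and drop constants. The relations just stated are preserved. Now $F,\tilde r\ge0$, and both vanish at $0$. Define
\begin{align*}
V_t&=\|x^t\|_B^2+\|z^t\|_A^2+\|\psi^t\|_{A^{-1}}^2, &
U_t&=\|v^t\|_B^2+\|\Delta z^t\|_A^2+\|u^t\|_A^2,\\
P_t&=\ip{\nabla F(x^t)}{x^t}+\ip{\psi^t}{z^t}, &
Q_t&=\|\Delta v^t\|_B^2+\|\Delta\xi^t\|_A^2+\|\Delta\nabla F(x^t)\|_{R^{-1}}^2,\\
W_t&=F(x^t)+\tilde r(z^t)+\ip{\psi^t}{u^t}-\tfrac12\|u^t\|_A^2 .
\end{align*}
Convexity gives $P_t\ge F(x^t)+\tilde r(z^t)$ and $P_t\ge m\|x^t\|^2$. Smoothness gives $\|\nabla F(x^t)\|_{R^{-1}}^2\le F(x^t)$. We also have $\|By\|_{R^{-1}}\le\|y\|_B$ and $\|Ay\|_{R^{-1}}\le\|y\|_A$ for all $y$. From now on, $t\ge2$.

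\emph{Step 3: three energy inequalities.} Pair the first form of \eqref{eq:main} with $2x^t=2(z^t+u^t)$. This gives
\[
\Delta V_t+U_t+2P_t+2\ip{\Delta z^t}{\Delta\psi^t}=2\ip{e^t}{x^t}.
\]
By monotonicity, $\ip{\Delta z^t}{\Delta\psi^t}\ge0$, so
\begin{equation}\label{eq:E1}
\Delta V_t+U_t+2P_t\le2\ip{e^t}{x^t}.
\end{equation}

Next, apply $\Delta$ to the first form of \eqref{eq:main} and pair the result with $2v^t$. Since $\xi^t=u^t+\Delta z^t$,
\[
\Delta U_t+\|\Delta v^t\|_B^2+\|\Delta\xi^t\|_A^2+2\ip{\Delta\nabla F(x^t)}{v^t}+2\ip{\Delta\psi^t}{\Delta z^t}=2\ip{\Delta e^t}{v^t}.
\]
By cocoercivity of $\nabla F$, the left side is at least $\Delta U_t+Q_t$. The right side equals $2\Delta\ip{e^t}{v^t}-2\ip{e^{t-1}}{\Delta v^t}$, and $2|\ip{e^{t-1}}{\Delta v^t}|\le4\eta_{t-1}+Q_t/2$. Therefore
\begin{equation}\label{eq:E2}
\Delta\big(U_t-2\ip{e^t}{v^t}\big)+\tfrac12Q_t\le4\eta_{t-1}.
\end{equation}

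Finally, pair the first form of \eqref{eq:main} with $v^t=\Delta z^t+\Delta u^t$, and use
\begin{align*}
\ip{\nabla F(x^t)}{v^t}&\ge\Delta F(x^t), & \ip{\psi^t}{\Delta z^t}&\ge\Delta\tilde r(z^t),\\
\ip{\psi^t}{\Delta u^t}&=\Delta\ip{\psi^t}{u^t}-\ip{Au^t}{u^{t-1}}, & \ip{A\Delta z^t}{v^t}&\ge-\tfrac14\|\Delta u^t\|_A^2 .
\end{align*}
Note that
\[
\ip{Au^t}{u^{t-1}}+\tfrac14\|\Delta u^t\|_A^2=\tfrac14\|u^t+u^{t-1}\|_A^2\le\tfrac12\Delta\|u^t\|_A^2+\|u^{t-1}\|_A^2
\]
and that $\ip{e^t}{v^t}\le\eta_t+\frac12\|v^t\|_B^2$. We obtain $\Delta W_t+\frac12\|v^t\|_B^2\le\eta_t+\|u^{t-1}\|_A^2$.

Now $\|u^{t-1}\|_A^2=\|\Delta\psi^{t-1}\|_{A^{-1}}^2\le\chi\|\Delta\psi^{t-1}\|_{R^{-1}}^2$. The second form of \eqref{eq:main} gives
\[
\Delta\psi^{t-1}=e^t-e^{t-1}-\Delta\nabla F(x^t)-B\Delta v^t-A\Delta\xi^t.
\]
Hence
\begin{equation}\label{eq:E3}
\Delta W_t+\tfrac12\|v^t\|_B^2\le\eta_t+5\chi(\eta_t+\eta_{t-1}+Q_t).
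\end{equation}

\emph{Step 4: a potential that absorbs the errors.} The vectors $v^t$ and $\Delta\xi^t$ differ by a consensus vector, so $\beta\|v^t\|_L^2\le Q_t$. Multiplying \textit{Lemma} \ref{lem:basic}(iii) by $\rho_j$ and summing over $j$ gives
\[
n\bar\rho\max_i\|v_i^t\|^2\le4\|v^t\|_B^2+2\chi Q_t.
\]
By \eqref{eq:res} and \eqref{eq:suff},
\[
\chi\eta_t\le\tfrac9{5000}\,n\bar\rho\max_i\|v_i^t\|^2\le\tfrac1{60}\big(\tfrac12\|v^t\|_B^2+\chi Q_t\big).
\]
Let $Y_t=W_t+12\chi\big(U_t-2\ip{e^t}{v^t}\big)+53\chi\eta_t$. Then \eqref{eq:E2} and \eqref{eq:E3} give
\begin{equation}\label{eq:Y}
\Delta Y_t\le-\tfrac12\|v^t\|_B^2-\chi Q_t+59\chi\eta_t\le-\chi\eta_t.
\end{equation}

To bound $Y_t$, observe from \eqref{eq:main} that
\begin{equation}\label{eq:psi}
\|\psi^t\|_{R^{-1}}^2\le4\big(F(x^t)+U_t+\eta_t\big).
\end{equation}
Thus $|\ip{\psi^t}{u^t}|\le\frac14\|\psi^t\|_{R^{-1}}^2+\|u^t\|_R^2\le F(x^t)+(1+\chi)U_t+\eta_t$. Also $2|\ip{e^t}{v^t}|\le4\eta_t+U_t/2$. With $S_t=P_t+U_t+\eta_t$, these bounds yield
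\[
0\le Y_t\le102\chi S_t.
\]

\emph{Step 5: contraction.} Multiply \textit{Lemma} \ref{lem:basic}(iii) by $\rho_i/n$ and sum over $i$ and $j$. Since $\beta\|x^t\|_L^2\le\|u^t\|_A^2$,
\[
\|x^t\|_R^2\le2\bar\rho\|x^t\|^2+2\chi\|u^t\|_A^2\le2T_0(P_t+U_t).
\]
So $2\ip{e^t}{x^t}\le4T_0\eta_t+\frac12(P_t+U_t)$. Using \eqref{eq:psi}, we also get $V_t\le2\|x^t\|_R^2+2U_t+4\chi S_t\le10T_0S_t$.

Put $\mathcal V_t=V_t+(5T_0/\chi)Y_t$. Then $\|x^t\|_B^2\le\mathcal V_t\le520T_0S_t$, while \eqref{eq:E1} and \eqref{eq:Y} give $\Delta\mathcal V_t\le-S_t/2$. Therefore
\[
\Big(1+\frac1{1040T_0}\Big)\mathcal V_t\le\mathcal V_{t-1}.
\]
The time constant is thus at most $2(1040T_0+1)\le2100T_0$.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem} \ref{thm:upper}]
Both rules satisfy the condition on $\epsilon_i$ in \textit{Lemma} \ref{lem:suff}. Recall that $\omega D_{\max}\ge1$.

Under \eqref{eq:per}, we have $\bar\rho\le900M\Pi$ and $b\le6\Lambda/(300M\Pi)$, so $b\bar\rho\le18\Lambda$. Moreover, $(M/\rho_i)^{2E_i}\le300^{-2}\Lambda^{-1}$. The left side of \eqref{eq:suff} is therefore at most $18/300^2=1/5000$.

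Under \eqref{eq:com}, we have $\epsilon\le\rho_i\le2\epsilon$ and $b\le6\Lambda/\epsilon$. Since $1-E/2\le1/(2E)$ for $E\ge1$,
\[
\frac\Lambda n\sum_i\big(\Pi\Lambda^{1/4}\big)^{-2E_i}\le\frac1{n\Pi}\sum_i\Lambda^{1/(2E_i)}=1.
\]
As $\rho(M/\rho)^{2E}$ decreases in $\rho$, the left side of \eqref{eq:suff} is at most $6/300^2$. In both cases, \textit{Lemma} \ref{lem:suff} gives the claim.
\end{proof}

\begin{proof}[Proof of \textbf{Lemma} \ref{lem:real}]
\emph{Step 1: a linear model.} Take $d=2$ and the losses $\frac{h_i}2|y|^2$. The sub-problem of agent $i$ has the minimizer $\hat x_i=(\rho_ix_i-s_i)/(h_i+\rho_i)$. Replace the local solver by
\[
x_i^+=\hat x_i+\tau_i(x_i-\hat x_i).
\]
With $g_i=(h_i+\rho_i)\tau_i/(1-\tau_i)$, this is equivalent to
\begin{equation}\label{eq:model}
h_ix_i^++(\rho_i+g_i)(x_i^+-x_i)+s_i=0.
\end{equation}
Let the proximal map in \eqref{eq:dual} be multiplication by $\varsigma\in[0,1]$. For $\varsigma>0$, it comes from the regularizer $r(y)=\frac12\mu_\theta(\varsigma^{-1}-1)|y|^2$. One round is now a complex-linear map $\mathcal M_\varsigma$ on the states with $\sum_i\phi_i=0$, and this map is continuous in $\varsigma$.

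Suppose that $Z(p)u=0$ with $u\ne0$ and $p\ne0$. The matrix $Z(1)=\diag\big((h_i+\rho_i)/(1-\tau_i)\big)$ is nonsingular, so $p\ne1$. Put $\zeta=p/(p-1)$. Consider the state with $x=u$, $\theta=0$ and $\psi=pAu$; here $\psi$ determines $\phi$ and $\lambda$. Then $s=(p+1)Au$. For $x^+=\zeta u$, the left side of \eqref{eq:model} is $Z(p)u/(p-1)=0$. If $\varsigma=0$, then also $\psi^+=(p+\zeta)Au=\zeta\psi$. So $\zeta\ne1$ is an eigenvalue of $\mathcal M_0$.

For small $\varsigma>0$, the map $\mathcal M_\varsigma$ therefore has an eigenvalue $\zeta'\ne1$ arbitrarily close to $\zeta$. Its eigenvector has a nonzero $x$-component. Indeed, if $x\equiv0$ along the orbit, then $\phi$ is constant and hence zero, and \eqref{eq:model} gives $\lambda\equiv\mu_\theta\theta$. But $\mu_\theta\theta^+=\varsigma\lambda$ and $\lambda^+=(1-\varsigma)\lambda$, which forces $\lambda=\theta=0$ when $\varsigma<1/2$.

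\emph{Step 2: proof of (ii).} Newton's method solves quadratic sub-problems in one step, so the model with $\tau_i=0$ is the actual algorithm. Suppose that the first matrix in (ii) is singular at $p\ne0$. Step 1 gives $|\zeta'|\le e^{-1/T}$, and hence $|\zeta|\le e^{-1/T}$. Therefore
\[
\frac{|p|}{|p|+1}\le|\zeta|\le e^{-1/T}\le\frac T{T+1},
\]
that is, $|p|\le T$. For the second matrix, take $r=0$ and the state $x=u$, $\phi=p\beta Lu$, $\theta=u_q$, $\lambda=0$. The same calculation gives $x^t=\zeta^tu$, with the same conclusion.

\emph{Step 3: proof of (i).} Suppose that $Z(p)$ is singular and $\re p>1/2$. Then $|p/(p-1)|>1$. By Step 1, after renaming, the model with some $\varsigma>0$ has an orbit $x^t=\zeta^tu$ with $|\zeta|>1$ and $u\ne0$. We construct losses on which the actual algorithm follows this orbit. This contradicts $T(\Theta,q)<\infty$.

If $\tau_i=0$ or $u_i=0$, the quadratic loss already works for agent $i$. Fix any other agent and drop its index. Write $\tau=\tau^{(1)}\cdots\tau^{(E)}$ with factors in $\mathbb D(h)$, and let $\sigma_e=\tau^{(1)}\cdots\tau^{(e)}$, with $\sigma_0=1$. The intended inner iterates in round $t$ are
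\[
\hat x^t+\sigma_e(x^t-\hat x^t)=\zeta^ty_e,\qquad
y_e=u\Big(1+(\zeta-1)\frac{1-\sigma_e}{1-\tau}\Big),\qquad 0\le e\le E.
\]
The disk is open and all $\sigma_e$ are nonzero. We may therefore perturb $\sigma_1,\dots,\sigma_{E-1}$ independently, keeping $\sigma_E=\tau$ and keeping all ratios $\sigma_e/\sigma_{e-1}$ in the disk. For a generic perturbation, the points $\zeta^ty_e$ with $t\ge0$ and $0\le e<E$ are nonzero and distinct. They form finitely many geometric sequences with ratio $\zeta$. So there is $\varrho>0$ such that the closed disks of radius $\varrho$ around them are disjoint and avoid $0$.

Suppose that at $y=\zeta^ty_e$ the loss has gradient $hy$ and Hessian $H$. The step \eqref{eq:newton} multiplies the nonzero error $\delta=y-\hat x^t$ by
\[
J=I-(h+\rho)(H+\rho I)^{-1}.
\]
As $H$ ranges over the symmetric matrices with spectrum in $(m,M)$, the matrix $J$ ranges over those with spectrum in the diameter of $\mathbb D(h)$. Let $c_0$ be the center of that disk. The real-linear map
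\[
J:\ v\mapsto c_0v+(\tau^{(e+1)}-c_0)\,(\delta/\bar\delta)\,\bar v
\]
is symmetric, has eigenvalues $c_0\pm|\tau^{(e+1)}-c_0|$, and sends $\delta$ to $\tau^{(e+1)}\delta$. It determines the required Hessian $H_y$. The spectrum of $H_y$ does not depend on $t$, so all these spectra lie in one compact subinterval of $(m,M)$.

Choose a smooth $\varphi:\mathbb R\to[0,1]$ with $\varphi=1$ on $(-\infty,-1]$ and $\varphi=0$ on $[0,\infty)$. Summing over the points $y$ above, set
\[
f(x)=\frac h2|x|^2+\frac12\sum_y\varphi\Big(\frac1K\ln\frac{|x-y|}\varrho\Big)\,(x-y)^\top(H_y-hI)(x-y).
\]
This function is smooth, with $\nabla f(y)=hy$ and $\nabla^2f(y)=H_y$. For $K\ge1$, the first two derivatives of the cutoff factor are $O(K^{-1}|x-y|^{-1})$ and $O(K^{-1}|x-y|^{-2})$. So on the disk around $y$,
\[
\nabla^2f=(1-\varphi)hI+\varphi H_y+O(M/K).
\]
For large $K$, the Hessian lies between $mI$ and $MI$ everywhere. The third derivatives are bounded, since all disks have the same radius. Thus $f$ satisfies \textit{Assumption} \ref{as:class}, and by induction the algorithm follows the divergent orbit.

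Replacing each $f$ by $\ell^2f(\cdot/\ell)$ and multiplying the initial state by $\ell$ divides the Lipschitz constant of the Hessians by $\ell$.
\end{proof}

\begin{proof}[Proof of \textbf{Lemma} \ref{lem:stab}]
\emph{Step 1: $\rho_i\ge M/6$.} Suppose that $\rho_i<M/6$. Put $h_i=8m+3\rho_i$, which lies in $(m,M)$ because $\kappa\ge32$. Then $-3\in\mathbb D_i(h_i)$, and $\tau_i=(-3)^{E_i}$ gives an attainable real number $g_i\le-\frac34(h_i+\rho_i)$. For $j\ne i$, take $h_j=2m$ and $g_j=0$.

For real $p$, the matrix $Z(p)$ is real and symmetric. It is positive definite for large $p$, while $Z(1/2)_{ii}\le(\rho_i-h_i)/4<0$. So it is singular at some $p>1/2$, contrary to \textit{Lemma} \ref{lem:real}(i). Hence $\rho_i\ge M/6$. It follows that $\alpha_i:=M/(9\rho_i)\le2/3$ and $\gamma_i\le\rho_i/3$.

\emph{Step 2: a disk of attainable values.} Take $h_i=2m$ for all $i$. Write $\mathbb B(s)$ for the closed disk with diameter $[0,s]$. Since $(M-2m)/(M+\rho_i)\ge M/(8\rho_i)>\alpha_i$, we have $\mathbb B(\alpha_i)\subset\mathbb D_i(2m)$. Taking $E_i-1$ factors equal to $\alpha_i$ shows that each point of $\mathbb B(\alpha_i^{E_i})$ is a product of $E_i$ points of $\mathbb D_i(2m)$.

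Let $|g-\gamma_i|\le\gamma_i$. Then $y=g/(2m+\rho_i)$ lies in $\mathbb B(\alpha_i^{E_i})$. So does $\tau=y/(1+y)$, because this M\"obius map sends $\mathbb B(s)$ onto $\mathbb B(s/(1+s))$. Hence $g$ is attainable.

Put $\tilde B=R+\Gamma-A\succ0$ and $Z_0(p)=\tilde B+2mpI+p^2A$. By \textit{Lemma} \ref{lem:real}(i),
\begin{equation}\label{eq:robust}
Z_0(p)+\Gamma^{1/2}\Omega\Gamma^{1/2}\ \text{ is nonsingular for }\re p>\tfrac12\text{ and all complex diagonal }\Omega\text{ with }\|\Omega\|\le1.
\end{equation}

\emph{Step 3: a norm bound.} Fix $p$ with $\re p>1/2$, and let $N=\Gamma^{1/2}Z_0(p)^{-1}\Gamma^{1/2}$. This matrix is complex symmetric. Takagi's factorization \cite[Corollary 4.4.4]{horn} writes every such matrix as $U\Sigma U^\top$, with $U$ unitary and $\Sigma$ the diagonal matrix of singular values. So $N\bar v=\|N\|v$ for some unit vector $v$.

Suppose that $\|N\|\ge1$. Choose a diagonal $\Omega$ with $\|\Omega\|\le1$ and $\Omega v=-\bar v/\|N\|$. Then the matrix in \eqref{eq:robust} annihilates $Z_0(p)^{-1}\Gamma^{1/2}\bar v\ne0$, a contradiction. Hence $\|N\|<1$.

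\emph{Step 4: testing on a mode.} Let $(\nu,u)$ be a mode. If $\nu\le5/4$, then $\Gamma\preceq(R+\Gamma)/4$ gives $u^\top\Gamma u\le\frac\nu4u^\top Au$, and \eqref{eq:mode} holds.

Otherwise, choose $p$ with $|p|^2=\nu-1$ and $\re p>1/2$. Write $Z_0(p)/p=P+\mathrm iQ$ with the real symmetric matrices
\[
P=2mI+(\re p)\big(A+\tilde B/|p|^2\big)\succ0,\qquad Q=(\im p)\big(A-\tilde B/|p|^2\big).
\]
Since $\tilde Bu=|p|^2Au$, we have $Qu=0$. Let $y=(P+\mathrm iQ)^{-1}\Gamma u$. Then $u^\top\Gamma u=u^\top Py$, and
\[
y^*Py=\re(y^*\Gamma u)\le|u^\top\Gamma y|\le|p|\,\|N\|\,u^\top\Gamma u\le|p|\,u^\top\Gamma u.
\]
The Cauchy--Schwarz inequality gives $(u^\top\Gamma u)^2\le(u^\top Pu)(y^*Py)$. Therefore
\[
u^\top\Gamma u\le|p|\,u^\top Pu=\sqrt{\nu-1}\,\big(2m\|u\|^2+2(\re p)\,u^\top Au\big).
\]
Letting $\re p\downarrow1/2$ proves \eqref{eq:mode}.
\end{proof}

\begin{proof}[Proof of \textbf{Lemma} \ref{lem:speed}]
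\emph{The bound on $a$.} Let $K=(R-A)^{1/2}A^{-1/2}$. By \textit{Lemma} \ref{lem:real}(ii), the matrix
\[
C_h(p)=p^2I+phA^{-1}+K^\top K
\]
is nonsingular for $|p|>T$ and $h\in\{m,M\}$. Put $s=M/(2a)$.

Suppose first that $\|K\|\le s$. If $y$ is a unit eigenvector of $A$ for the eigenvalue $a$, then $y^\top C_M(-s)y\le s^2-2s^2+s^2=0$. Since $C_M(p)\succ0$ for large negative $p$, it is singular at some $p\le-s$. Thus $T\ge s$.

Suppose next that $\|K\|>s$, and consider
\[
X=\begin{bmatrix}-mA^{-1}&-K^\top\\K&0\end{bmatrix}.
\]
Every nonzero eigenvalue $p$ of $X$ makes $C_m(p)$ singular, so the spectral radius of $X$ is at most $T$. Let $N$ be the strictly upper triangular part of a Schur form of $X$. The Hermitian part of $X$ is $\diag(-mA^{-1},0)$. Comparing Frobenius norms gives $\frac12\|N\|_F^2\le nm^2/a^2$. Since $\kappa^2\ge32n$,
\[
T\ge\|X\|-\|N\|\ge\frac M{2a}-\frac{\sqrt{2n}\,m}a\ge\frac M{4a}.
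\]
In both cases, $1/a\le4T/M$.

\emph{The bound on $\bar\rho$.} Let $\lambda_2$ be the smallest positive eigenvalue of $L$. Interlacing gives $a\le\beta\lambda_2$, and $\omega\le2/\lambda_2$. Since $n\le\kappa$,
\[
n\omega/\beta\le2n/a\le8T/m.
\]
Multiplying \textit{Lemma} \ref{lem:basic}(iii) by $\rho_j/(n\bar\rho)$ and summing over $i$ and $j$ gives $I\preceq2R/\bar\rho+2n\omega L$.

Now put $s=16T+1$, and suppose that $\bar\rho\ge2sm$. Then
\[
smI\preceq R+16Ts\,\beta L\preceq R+(s^2-1)\beta L.
\]
So $R+pmI+(p^2-1)\beta L$ is positive semidefinite at $p=-s$. Its quadratic form at $\one$ is negative for large negative $p$. It is therefore singular at some $p\le-s<-T$, contrary to \textit{Lemma} \ref{lem:real}(ii). Hence $\bar\rho<32mT+2m$. By \textit{Lemma} \ref{lem:stab}, $2m\le M/16\le\bar\rho/2$, and so $\bar\rho\le64mT$.
\end{proof}

\begin{proof}[Proof of \textbf{Lemma} \ref{lem:sum}]
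Choose modes $(\nu_k,u_k)$, $k=1,\dots,n$, with $u_k^\top Au_l=\delta_{kl}$. Then $\sum_ku_ku_k^\top=A^{-1}$. By \textit{Lemma} \ref{lem:basic}(ii) and $\Gamma\preceq R$,
\[
\sum_k\|u_k\|^2\le b,\qquad \sum_k\nu_k=\tr\big(A^{-1}(R+\Gamma)\big)\le2b\bar\rho.
\]
Let $\rho_{\min}=\min_i\rho_i$ and $\nu_0=\rho_{\min}/a$. Since $(R+\Gamma)/\nu_0\succeq aI$ and $A\succeq aI$,
\[
X:=\sum_k\frac{\nu_k}{\nu_k+\nu_0}u_ku_k^\top
=A^{-1}-\Big(A+\frac{R+\Gamma}{\nu_0}\Big)^{-1}
\succeq A^{-1}-(A+aI)^{-1}\succeq\frac a2A^{-2}.
\]
Also $(A^{-2})_{ii}=\|A^{-1}\mathbf e_i\|^2\ge(A^{-1}\one)_i^2/n\ge b^2w_{iq}^2/n$. Therefore
\[
\tr(\Gamma X)\ge\frac{ab^2}2\cdot\frac1n\sum_i\gamma_iw_{iq}^2.
\]
On the other hand, \eqref{eq:mode} and $\nu_k+\nu_0\ge\max\{2\sqrt{\nu_k\nu_0},\nu_k\}$ give
\[
\tr(\Gamma X)\le\sum_k\frac{\nu_k^{3/2}}{\nu_k+\nu_0}\big(1+2m\|u_k\|^2\big)
\le\frac{b\bar\rho}{\sqrt{\nu_0}}+2mb\sqrt{2b\bar\rho}.
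\]
Combining the two bounds and using $ab\ge1$, we get
\[
\frac1n\sum_i\gamma_iw_{iq}^2\le\frac{2\bar\rho}{\sqrt{b\rho_{\min}}}+6m\sqrt{\frac{\bar\rho}a}.
\]
Here $b\rho_{\min}\ge(n\omega/\beta)(2\beta D_{\min})\ge\Lambda_-$. By \textit{Lemma} \ref{lem:speed}, the right side is at most $128mT/\sqrt{\Lambda_-}+96mT/\sqrt\kappa$. The claim follows from $\kappa\ge\Lambda_-$.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem} \ref{thm:lower}]
There is nothing to prove if $T(\Theta,q)=\infty$. Otherwise, take any finite $T>T(\Theta,q)$, and put $N_i=w_{iq}^2\sqrt{\Lambda_-}$. \textit{Lemmas} \ref{lem:speed} and \ref{lem:sum} give
\[
\frac1n\sum_i(\rho_i+2N_i\gamma_i)\le512\,mT.
\]
Each summand is at least $\frac M9\max\{1,N_i\}^{1/E_i}$. Indeed, $\rho_i\ge M/6$ always holds, and if $\rho_i<\frac M9N_i^{1/E_i}$, then
\[
2N_i\gamma_i=\frac M9N_i\Big(\frac M{9\rho_i}\Big)^{E_i-1}\ge\frac M9N_i^{1/E_i}.
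\]
This proves \eqref{eq:lower}.

For $y\in[0,1]$, we have $(y\sqrt\Lambda)^{1/E}\ge y\Lambda^{1/(2E)}$. Taking $y=w_{iq}^2\sqrt{D_{\min}/D_{\max}}$ gives
\begin{equation}\label{eq:weighted}
\inf_\Theta T(\Theta,q)\ge\frac\kappa{4608}\sqrt{\frac{D_{\min}}{D_{\max}}}\cdot\frac1n\sum_iw_{iq}^2\Lambda^{1/(2E_i)}.
\end{equation}
By \eqref{eq:w} and Jensen's inequality, $\frac1n\sum_qw_{iq}^2\ge\bar\omega^2/(4\omega^2)$ for each $i$. Averaging \eqref{eq:weighted} over $q$ gives the lower bound in \eqref{eq:twosided}. The upper bound follows from \textit{Theorem} \ref{thm:upper}, since $\Lambda\le\kappa\le\kappa\Pi$.
\end{proof}

\begin{proof}[Proof of \textbf{Corollary} \ref{cor:tight}]
A vertex-transitive graph is regular and has $\frac1n\sum_j\omega_{ij}=\bar\omega$ for every $i$. Averaging $\omega_{il}\le\omega_{ij}+\omega_{jl}$ over $j$ gives $\omega\le2\bar\omega$. So \eqref{eq:twosided} proves the first claim.

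For the second, note that $w_{iq}=\omega_{iq}/(2\omega)\ge n/(2\Lambda)$ for $i\ne q$, and insert this into \eqref{eq:weighted}. The remaining term of $\Pi$, for $i=q$, is at most $\Lambda/n$. Its product with $(n/\Lambda)^2$ is at most $1$, so it is covered by the bound $T(\Theta,q)\ge\kappa/4608$ from \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem} \ref{thm:gain}]
Part (i) follows from \textit{Theorem} \ref{thm:upper} for the rule \eqref{eq:com}, together with \textit{Corollary} \ref{cor:tight}.

For the other parts, consider a tuning with a common weight and a finite $T>T(\Theta,q)$. The graph is regular, so all $\rho_i$ with $i\ne q$ have the same value $\rho$. By \textit{Lemma} \ref{lem:speed}, $\rho\le\bar\rho\le64mT$.

\emph{Part (ii).} Use the graph $\mathcal G_k$ and the loads of Section V. Permutations of $\{1,\dots,k\}$ act transitively on its $n=k(k-1)$ vertices, and its degree is $k-1$.

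Two vertices of one clique have resistance at most $2/(k-1)$. For $j\ne j'$, the vertices $(j,l)$ and $(j',l')$ are joined by the paths
\[
(j,l),\ (j,o),\ (o,j),\ (o,j'),\ (j',o),\ (j',l'),\qquad o\notin\{j,l,j',l'\}.
\]
These are at least $k-4$ internally disjoint paths of length $5$. So $\omega\le5/(k-4)$ and $\Lambda\asymp k^2$. It follows that $\Pi\le\frac2k\sqrt\Lambda+\sqrt2\le C$, and hence $\Tper\asymp\kappa$.

Let $q=(j,l)$ with $j,l\ge3$. At least half of the vertices have this form. The automorphism that exchanges the labels $1$ and $2$ fixes $q$ and preserves the loads, so it commutes with $A$ and $R+\Gamma$. Let $\mathcal S$ be the space of vectors that change sign under it. These vectors vanish at all vertices with both labels at least $3$, including $q$.

Let $u\in\mathcal S$ be a unit vector that maximizes $u^\top(R+\Gamma)u/u^\top Au$, and let $\nu$ be the maximum. Since $\mathcal S$ is invariant under both matrices, $(\nu,u)$ is a mode. The vector equal to $1$ on the first clique, $-1$ on the second and $0$ elsewhere lies in $\mathcal S$. It has squared norm $2(k-1)$ and Laplacian form $2k$. Therefore
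\[
\nu\ge\frac\rho{2\beta}\ge k-1,\qquad
\beta\|u\|_L^2=u^\top Au\le\frac{4\rho}{3\nu}\le\frac{8\beta}3,\qquad
\nu\le\frac{4\rho}{3a}\le\frac{(19T)^2}\kappa,
\]
where the last inequality uses \textit{Lemma} \ref{lem:speed}.

Outside the two slow cliques, $u$ is supported on the vertices $(o,1)$ and $(o,2)$ with $o\ge3$. Each of them has $k-3$ neighbors with both labels at least $3$, where $u$ vanishes. So their total squared mass is at most $8/(3(k-3))\le1/2$. On the slow cliques, $\gamma_i=M/18$. Thus \eqref{eq:mode} gives
\[
\frac M{36}\le u^\top\Gamma u\le2m\sqrt\nu+\frac{4\rho}{3\sqrt\nu}\le\frac{38\,mT}{\sqrt\kappa}+\frac{86\,mT}{\sqrt{k-1}}.
\]
Since $\kappa\ge k-1$, we get $T\ge c\kappa\sqrt k$. Averaging over $q$ yields $\Tcom\ge c\kappa\Lambda^{1/4}$, which proves (ii).

\emph{Part (iii).} Give two steps to the agents of a set $I$ of size $\lceil n\Lambda^{-1/4}\rceil$, and $\lceil\log_2\Lambda\rceil$ steps to the others. Since $\Lambda\le n^3$, we have $|I|\le2n\Lambda^{-1/4}$. So $\Pi\le2+\sqrt2$ and $\Tper\le C\kappa$.

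For $i\in I\setminus\{q\}$, we have $\gamma_i=M^2/(162\rho)\ge cM^2/(mT)$, while $w_{qq}=0$. \textit{Lemma} \ref{lem:sum} therefore gives
\[
T\ge c\kappa\Lambda^{1/8}\Big(\frac1{|I|}\sum_{i\in I}w_{iq}^2\Big)^{1/2}\ge c\kappa\Lambda^{1/8}\cdot\frac1{|I|}\sum_{i\in I}w_{iq}.
\]
By \eqref{eq:w} and $\omega\le2\bar\omega$, the last mean averages to at least $1/4$ over $q$. Hence $\Tcom\ge c\kappa\Lambda^{1/8}$.
\end{proof}

\end{document}
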